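\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\DeclareMathOperator{\conv}{conv}

\title{How Large Must a Bellman Optimality State Be?\\
Marginal Weights, Exact Dimension, and Approximation for Reward-Stream Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu showed that the temporal Hankel rank of a weighted criterion is the least dimension of a continuous, clock-free state for policy evaluation. We determine the corresponding dimension for optimization over randomized policies. The result covers every criterion on $[0,1]$-valued expected-reward streams that is uniformly continuous in the sup norm. The dimension is infinite unless the criterion depends on finitely many linear statistics. When it does, the dimension is the number of rays generated by the shifts of its proximal supergradients, plus an explicit term equal to zero or one. A monotone criterion has finite dimension exactly when, given the first reward, it is a finite maximum of continuous monotone transforms of eventually periodic discounted sums or generalized averages. The same rays govern approximation. For an analytic function of finitely many exponentially decaying weighted sums, the least dimension for accuracy $\eps$ has order $\eps^{-m/2}$ when the once-shifted gradient directions form a set of dimension $m\ge1$, and is $O(\log(1/\eps))$ when $m=0$.
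\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimizing a criterion can require much more continuation information than evaluating it. Under a fixed policy, the future is a single reward stream. Under control, it is a set of feasible streams, and the best member of that set may depend on when the set is reached and on what happens along other branches.

We work in the framework of Xu~\cite{xu}. A criterion is a function $E$ on the cube $X=[0,1]^{\Nzero}$ of expected stage-reward streams. For $E_w(x)=\sum_t w_tx_t$ with $w\in\ell^1$, Xu proves that the least dimension of a continuous evaluation state, updated without a clock, is
\[
r_w=\dim\operatorname{span}\{S^iw:i\ge0\},
\]
where $S$ is the left shift. The recursion studied there uses prefixing and mixing, but contains no choice between actions. We ask what replaces $r_w$ when choice is added, and which criteria, linear or not, then have a finite-dimensional recursion.

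\subsection{The optimization gate and main results}

Let $\kopt(E)$ be the least dimension of a continuous summary of a convex set of streams that determines the optimal value and can be propagated through every Bellman backup. Let $k_\eps(E)$ be the least dimension when the computed optimal value may be wrong by $\eps$. We assume throughout that $E$ is uniformly continuous in the sup norm. This includes all product-continuous criteria, as well as Banach limits.

Both quantities are controlled by the \emph{marginal weights} of $E$, that is, its proximal supergradients at interior streams. For a smooth criterion these are its gradients. Let $Z_0$ be the set of rays through the nonzero marginal weights. Let $Z_+$ be the set of rays through their nonzero shifts by one or more periods.

The first principal result is Theorem~\ref{thm:exact}. If $E$ depends on finitely many bounded linear statistics, then
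\[
\kopt(E)=|Z_+|+\mathbf 1\{Z_0\not\subseteq Z_+\},
\]
and otherwise $\kopt(E)=\infty$. In particular, evaluating $E_w$ requires the span of the shifts of $w$, whereas optimizing it requires one coordinate for each ray they generate.

The formula leads to a classification. By Theorem~\ref{thm:monotone}, a stagewise monotone criterion has finite dimension if and only if
\[
E(x)=\max_{1\le j\le n}\phi_j\bigl(x_0,v_j(Sx)\bigr),
\]
where each $\phi_j$ is continuous and nondecreasing, and each $v_j$ is a nonnegative weight that, after finitely many periods, is a periodic discounted sum or a periodic generalized average. For product-continuous criteria, monotone or not, finite dimension also gives convergent value iteration and optimal policies of bounded memory (Corollary~\ref{cor:control}).

The second principal result measures the cost of failing this gate. Let $E$ be a real-analytic function of finitely many weighted sums with exponentially decaying weights. Let $m$ be the dimension of the set of directions of $S\nabla E$. Theorem~\ref{thm:approx} and Corollary~\ref{cor:analytic} give
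\[
k_\eps(E)\asymp\eps^{-m/2}\quad(m\ge1),
\qquad
k_\eps(E)=O(\log(1/\eps))\quad(m=0).
\]
The theorem also applies to nonsmooth criteria. For $d\ge2$ distinct discount factors, the maximum of the normalized discounted values has exact dimension $d$, while their minimum has $k_\eps\asymp\eps^{-(d-1)/2}$.

\subsection{Positioning and scope}

Dynamic programming on sets of attainable values is classical in multi-objective control \cite{white,barrett}. Our question is how far those sets can be compressed for a given criterion, when arbitrary continuous encoders are allowed. As in \cite{xu}, the encoder and the update rules may depend on the criterion, but not on calendar time or on the rest of the model. The bounds concern the size of such a state and are not running-time bounds.

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:exact} proves the dimension formula, Section~\ref{sec:structure} describes the finite-dimensional criteria, and Section~\ref{sec:approx} treats approximation. Section~\ref{sec:discussion} compares the results with earlier work and identifies the techniques we borrow.

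\section{Setup and realization notions}
\label{sec:setup}

\subsection{Streams, weights, and criteria}

We regard $X$ as a subset of $\ell^\infty$ with the sup norm $\|\cdot\|$, and write $X^\circ$ for its interior. Euclidean norms are written $|\cdot|$. Put
\[
Sx=(x_1,x_2,\ldots),\qquad c\oplus x=(c,x_0,x_1,\ldots),\qquad Jx=0\oplus x,
\]
and let $e=(1,0,0,\ldots)$ and $\bar x=\frac12\mathbf 1$.

A \emph{weight} is a bounded linear functional $u$ on $\ell^\infty$. Its shift is $Su=u\circ J$, which is the usual left shift when $u\in\ell^1$. Thus $\|Su\|\le\|u\|$ and
\[
u(c\oplus x)=c\,u(e)+(Su)(x).
\]
The \emph{ray} of a nonzero weight is the set of its positive multiples. For $0<\gamma<1$, write $U_\gamma(x)=(1-\gamma)\sum_t\gamma^tx_t$.

A \emph{criterion} is a function $E:X\to\R$ that is uniformly continuous in the sup norm. It is bounded because $X$ is bounded and convex. By compactness, every function continuous in the product topology is a criterion. We call $E$ \emph{stagewise monotone} if $x\le y$ implies $E(x)\le E(y)$. We call it \emph{cylindrical} if $E(x)$ depends only on $\Lambda x$, for some bounded linear map $\Lambda:\ell^\infty\to\R^d$.

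\subsection{Menus and Bellman backups}

A \emph{menu} is a nonempty convex set $K\subseteq X$. Menus carry the Hausdorff pseudometric of the sup norm. The optimal value and the support function of $K$ are
\[
V(K)=\sup_{x\in K}E(x),\qquad h_K(u)=\sup_{x\in K}u(x).
\]
We use the same notation for support functions of Euclidean sets.

A \emph{backup} $\Gamma$ consists of finitely many actions $a$, each with a reward $c_a\in[0,1]$ and a probability vector $(p_{al})_l$ over finitely many successors. It maps a tuple of menus to the menu
\[
\Gamma[(K_l)_l]=\conv\bigcup_a\Bigl(c_a\oplus\sum_lp_{al}K_l\Bigr).
\]
With one action and singleton menus, fixing all successors but one gives the contexts of \cite{xu}. For every weight $u$,
\begin{equation}
\label{eq:support}
h_{\Gamma[(K_l)]}(u)=\max_a\Bigl\{c_a\,u(e)+\sum_lp_{al}\,h_{K_l}(Su)\Bigr\}.
\end{equation}

Consider a finite Markov decision process (MDP) with rewards $r(s,a)\in[0,1]$ and transition probabilities $P(s'\mid s,a)$. Let $K(s)$ be the set of expected-reward streams $g^\pi(s)$ generated from $s$ by history-dependent randomized policies. A lottery over policies is equivalent to such a policy, so $K(s)$ is convex. Conditioning on the first step gives
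\[
K(s)=\Gamma_s[(K(s'))_{s'}],
\]
where $\Gamma_s$ lists the actions available at $s$.

\subsection{Exact and approximate realizations}

\begin{definition}[Optimization dimension]
A \emph{scheme} of dimension $k$ consists of a set $Y\subseteq\R^k$, a continuous encoder $z$ from menus to $Y$, a continuous output $o:Y\to\R$, and a continuous update $T_\Gamma:Y^n\to Y$ for each backup with $n$ successors. It is an \emph{exact realization} of $E$ if
\[
z(\Gamma[(K_l)])=T_\Gamma\bigl((z(K_l))\bigr),\qquad V(K)=o(z(K))
\]
for all backups and menus. The least such dimension is $\kopt(E)\in\Nzero\cup\{\infty\}$.
\end{definition}

A finite tree with menus at its leaves and backups at its other nodes determines a menu at the root. A scheme processes the tree by encoding the leaves, applying the updates, and applying $o$ at the root. A tree may consist of a single leaf.

\begin{definition}[Approximate dimension]
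For $\eps\ge0$, a scheme is an \emph{$\eps$-realization} if, on every such tree, its output is within $\eps$ of the optimal value of the root menu. The least such dimension is $k_\eps(E)$.
\end{definition}

The error bound must hold at every depth. Clearly $k_\eps\le k_0\le\kopt$. Our lower bounds use only the continuity of $z$, together with the following observation.

\begin{lemma}[Insertion]
\label{lem:insert}
Let $0<p\le\frac12$, $y\in[p,1-p]^{\Nzero}$, $x^*\in X$, and $i\ge1$. Put
\[
B[K]=y+pJ^i(K-x^*).
\]
In any $\eps$-realization, $z(K)=z(L)$ implies $|V(B[K])-V(B[L])|\le2\eps$. The same conclusion holds when $B$ is the identity.
\end{lemma}

\begin{proof}
The stream $b=(S^iy-px^*)/(1-p)$ belongs to $X$, and
\[
B[K]=y_0\oplus\cdots\oplus y_{i-1}\oplus\bigl(pK+(1-p)\{b\}\bigr).
\]
This is a tree with leaves $K$ and $\{b\}$. Replacing $K$ by $L$ does not change the output of the scheme. For the identity, use the one-leaf tree.
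\end{proof}

\subsection{Marginal weights}

\begin{definition}[Marginal weight]
A weight $u$ is \emph{marginal} for $E$ if there are a base stream $y\in X^\circ$ and a constant $A\ge0$ such that
\begin{equation}
\label{eq:marginal}
E(x)\le E(y)+u(x-y)+A\|x-y\|^2\qquad(x\in X).
\end{equation}
Let $G$ be the set of marginal weights. Let $Z_0$ be the set of rays of the nonzero $u\in G$, and let $Z_+$ be the set of rays of the nonzero weights $S^iu$ with $u\in G$ and $i\ge1$.
\end{definition}

Since $E$ is bounded, it suffices to check \eqref{eq:marginal} for $x$ near $y$ and then enlarge $A$. Table~\ref{tab:examples} collects the examples established below.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Criterion & Evaluation & $\kopt$ & $k_\eps$ as $\eps\downarrow0$\\
\hline
$w_t=\gamma^t$ & $1$ & $1$ & bounded\\
$w_t=(-\gamma)^t$ & $1$ & $2$ & bounded\\
$w_t=\gamma^t(2+\cos(2\pi t/q))$, integer $q\ge3$ & $3$ & $q$ & bounded\\
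$w_t=\gamma_1^t+\gamma_2^t$ & $2$ & $\infty$ & $O(\log(1/\eps))$\\
$\max_{j\le d}U_{\gamma_j}$ & $\le d$ & $d$ & bounded\\
$\min_{j\le d}U_{\gamma_j}$ or $\prod_{j\le d}U_{\gamma_j}$ & $\le d$ & $\infty$ & $\asymp\eps^{-(d-1)/2}$\\
\hline
\end{tabular}
\caption{Evaluation dimension in the sense of \cite{xu}, compared with optimization dimension. The discount factors are distinct points of $(0,1)$, and $d\ge2$.}
\label{tab:examples}
\end{table}

\section{Sharp dimension of the optimality state}
\label{sec:exact}

\begin{theorem}[Ray characterization of optimization dimension]
\label{thm:exact}
Let $E:X\to\R$ be uniformly continuous in the sup norm. If $E$ is not cylindrical, then $k_0(E)=\kopt(E)=\infty$. If $E$ is cylindrical, then
\begin{equation}
\label{eq:formula}
k_0(E)=\kopt(E)=|Z_+|+\mathbf 1\{Z_0\not\subseteq Z_+\},
\end{equation}
where $|Z_+|=\infty$ is allowed.
\end{theorem}

The proof uses three lemmas. The first reduces the problem to cylindrical criteria, the second charges one coordinate to each ray, and the third shows that no other information is needed. We use the Borsuk--Ulam theorem: a continuous map from the unit sphere of a $(k+1)$-dimensional normed space to $\R^k$ identifies two antipodal points.

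\subsection{Reduction to finitely many statistics}

Let $N$ be the set of $d\in\ell^\infty$ such that $E(y+td)=E(y)$ whenever $y$ and $y+td$ lie in $X$. To show that $d\in N$, it is enough to verify this identity for each $y\in X^\circ$ and all sufficiently small $|t|$. Indeed, $E$ is then constant on every segment of $X^\circ$ parallel to $d$, and the other segments are handled by contracting toward $\bar x$ and passing to the limit.

This local test shows that $N$ is a closed linear subspace. If $E$ is product-continuous, it also shows that $N$ is closed under bounded coordinatewise limits. The criterion is cylindrical exactly when $N$ has finite codimension. Finally, every marginal weight vanishes on $N$, as one sees by taking $x=y\pm td$ in \eqref{eq:marginal} and letting $t\to0$.

\begin{lemma}[Cylindrical reduction]
\label{lem:cyl}
If $k_0(E)<\infty$, then $E$ is cylindrical. If $E$ is cylindrical and product-continuous, then $G\subseteq\ell^1$.
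\end{lemma}

\begin{proof}
Take a $0$-realization of dimension $k$ and any subspace $F\subseteq\ell^\infty$ of dimension $k+1$. By Borsuk--Ulam, some $d\in F$ with $\|d\|=\frac12$ satisfies $z(\{\bar x+d\})=z(\{\bar x-d\})$. Lemma~\ref{lem:insert} gives
\begin{equation}
\label{eq:flat}
E(y+pJd)=E(y-pJd)\qquad\text{whenever }y\in[p,1-p]^{\Nzero}.
\end{equation}
For $y'\in X^\circ$ and small $t\ne0$, take $y=y'+\frac t2Jd$ and $p=|t|/2$. This yields $E(y'+tJd)=E(y')$, so $Jd\in N$. Since $F$ was arbitrary, $\{d:Jd\in N\}$ has codimension at most $k$. Hence $N$ has codimension at most $k+1$.

For the second assertion, write $\ell^\infty=N\oplus F$ with $F$ finite-dimensional. Fix $x\in\ell^\infty$. The tails $J^TS^Tx$ are bounded and tend to zero coordinatewise. Their components $f_T\in F$ are bounded, and every limit point of $(f_T)$ lies in $N\cap F=\{0\}$. Thus $u(J^TS^Tx)=u(f_T)\to0$ for $u\in G$. Consequently $u(x)=\sum_tu(J^te)x_t$, and $\sum_t|u(J^te)|\le\|u\|$.
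\end{proof}

\subsection{Distinct rays require distinct coordinates}

The next lemma is quantitative because it will also be used in Section~\ref{sec:approx}.

\begin{lemma}[Test menus]
\label{lem:test}
Let $0<p\le\frac12$. Let $u_1,\ldots,u_n$ be marginal weights with base streams $y^j\in[p,1-p]^{\Nzero}$ and a common constant $A$. Let $i_1\ge0$ and $i_2,\ldots,i_n\ge1$. Suppose that a linear map $R:\R^r\to\ell^\infty$ of norm at most $\frac12$ satisfies
\[
(S^{i_j}u_j)(Rq)=b_j\,\nu_j\cdot q\qquad(q\in\R^r),
\]
where $b_j\ge b>0$ and the $\nu_j$ are unit vectors at mutual distance at least $\delta\in(0,1]$. If $pA\le b$, then
\[
k_\eps(E)\ge n\qquad\text{for }0\le\eps<p^2b\delta^2/8.
\]
\end{lemma}

\begin{proof}
The map $\iota(q)=y^1+pR(q-\nu_1)$ sends the unit ball into $X$. For $t\in[-1,1]^n$, put
\[
C(t)=\conv\Bigl\{\tfrac{1+t_l}2\,\nu_l:1\le l\le n\Bigr\},\qquad K(t)=\iota(C(t)).
\]
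The menu $K(t)$ depends continuously on $t$. If $i_j\ge1$, let $B_j[K]=y^j+pJ^{i_j}(K-\iota(\nu_j))$. If $i_1=0$, let $B_1$ be the identity. In both cases,
\[
B_j[K(t)]=y^j+\kappa_jJ^{i_j}R\bigl(C(t)-\nu_j\bigr),\qquad\kappa_j\in\{p^2,p\}.
\]

If $t_j=1$, this menu contains $y^j$, so its value is at least $E(y^j)$.

Suppose instead that $t_j=-1$. Every $q\in C(t)$ then satisfies $1-\nu_j\cdot q\ge\delta^2/2$, as can be checked on the generating points. Also $|q-\nu_j|^2\le2(1-\nu_j\cdot q)$, because $|q|\le1$. By \eqref{eq:marginal},
\[
E\bigl(y^j+\kappa_jJ^{i_j}R(q-\nu_j)\bigr)-E(y^j)
\le\Bigl(-\kappa_jb_j+\tfrac12A\kappa_j^2\Bigr)(1-\nu_j\cdot q)
\le-\frac{p^2b\delta^2}4.
\]

If an $\eps$-realization had dimension less than $n$, Borsuk--Ulam would give a boundary point $t$ of the cube with $z(K(t))=z(K(-t))$. Choose $j$ with $|t_j|=1$. The values of $B_j[K(t)]$ and $B_j[K(-t)]$ differ by at least $p^2b\delta^2/4>2\eps$, contrary to Lemma~\ref{lem:insert}.
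\end{proof}

\subsection{Marginal weights determine optimal values}

No convexity or concavity of $E$ is assumed in the following inequality. We write $s^+=\max\{s,0\}$ and take an empty supremum to be zero.

\begin{lemma}[Comparison of menus]
\label{lem:compare}
Let $E$ be a cylindrical criterion. For every $\eta>0$ there is a bounded set $G_\eta\subseteq G$ such that all menus $K,L$ satisfy
\[
V(K)-V(L)\le\eta+\sup_{u\in G_\eta}\bigl(h_K(u)-h_L(u)\bigr)^+.
\]
\end{lemma}

\begin{proof}
We may assume that $E$ is nonconstant and that $\Lambda$ is onto $\R^d$, with a linear right inverse $R$. Choose $\theta\in(0,1)$ such that $\|x-x'\|\le\theta$ implies $|E(x)-E(x')|\le\eta/2$. Then choose $r>0$ and $A$ with
\[
r\|R\|\le\theta/4,\qquad Ar^2/4>\sup E-\inf E.
\]
Let $G_\eta$ consist of the marginal weights of the form $\xi\cdot\Lambda$ with $|\xi|\le Ar$. Denote the supremum in the statement by $\Delta$.

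First let $K$ and $L$ be polytopes. For $s\in[0,1]$, define
\[
K_s=(1-\theta)\bigl((1-s)K+sL\bigr)+\theta\bar x,
\qquad
F(s)=\max_{a\in K_s,\ |q|\le r}\bigl\{E(a+Rq)-A|q|^2\bigr\}.
\]
All the streams $a+Rq$ lie in $X^\circ$. Moreover, $|F(0)-V(K)|\le\eta/2$ and $|F(1)-V(L)|\le\eta/2$.

Fix $s<1$ and a maximizer $(a,q)$. Comparison with $(a,0)$ shows that $|q|<r/2$. Put $y=a+Rq$ and $u=2A\,q\cdot\Lambda$. If $x\in X$ is near $y$, then $q'=q+\Lambda(x-y)$ is admissible and $\Lambda(a+Rq')=\Lambda x$. Maximality gives
\[
E(x)\le E(y)+u(x-y)+A|\Lambda(x-y)|^2,
\]
so $u\in G_\eta$.

Next let $a'\in K_{s'}$ satisfy $|\Lambda(a'-a)|\le r/2$. Then $q'=q-\Lambda(a'-a)$ is admissible and $\Lambda(a'+Rq')=\Lambda y$. Hence
\begin{equation}
\label{eq:step}
F(s')\ge F(s)+u(a'-a)-A|\Lambda(a'-a)|^2.
\end{equation}
Taking $s'=s$ and letting $a'$ approach $a$ along segments shows that $a$ maximizes $u$ on $K_s$. We can therefore write $a=(1-s)a_0+sa_1$, where $a_i$ maximizes $u$ on $K_i$. In particular,
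\[
u(a_1-a_0)=(1-\theta)\bigl(h_L(u)-h_K(u)\bigr)\ge-\Delta.
\]
For $0<\tau\le1-s$ with $\tau\|\Lambda\|\le r/2$, apply \eqref{eq:step} to $a'=a+\tau(a_1-a_0)\in K_{s+\tau}$:
\[
F(s+\tau)\ge F(s)-\tau\Delta-A\|\Lambda\|^2\tau^2.
\]
Summing over a uniform partition of $[0,1]$ and letting its mesh tend to zero gives $F(0)-F(1)\le\Delta$. This proves the lemma for polytopes.

For general menus and $\zeta>0$, choose $x\in K$ with $E(x)\ge V(K)-\zeta$. Choose also a polytope $L'\subseteq L$ such that $\Lambda L'$ is $\zeta$-dense in $\Lambda L$. The case already proved, applied to $\{x\}$ and $L'$, gives
\[
V(K)-V(L)\le\zeta+\eta+\Delta+Ar\zeta.
\]
Let $\zeta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:cyl} settles the noncylindrical case. Assume that $E$ is cylindrical.

For the lower bound, take finitely many distinct rays of $Z_+$. If $Z_0\not\subseteq Z_+$, add one ray of $Z_0\setminus Z_+$ and list it first. Represent these rays by weights $S^{i_j}u_j$ with $u_j\in G$. Choose $R$ of norm at most $\frac12$ such that $v\mapsto v\circ R$ is injective on their span. The resulting unit vectors $\nu_j$ are distinct, so Lemma~\ref{lem:test} applies with $p$ small enough. Thus $k_0(E)$ is at least the right side of \eqref{eq:formula}.

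For the upper bound, suppose that $Z_+$ is finite, with representatives $v_1,\ldots,v_n$ of norm one. Each $Sv_j$ is zero or lies on a ray of $Z_+$. Hence
\begin{equation}
\label{eq:clock}
Sv_j=\beta_jv_{\sigma(j)}
\end{equation}
for numbers $\beta_j\ge0$ and a self-map $\sigma$ of $\{1,\ldots,n\}$. Put
\[
z(K)=\bigl(h_K(v_1),\ldots,h_K(v_n)\bigr).
\]
This encoder is continuous, and \eqref{eq:support} provides a continuous update for it.

If $u\in G$, then $Su$ is zero or equals $\beta v_j$ with $0<\beta\le\|u\|$. By \eqref{eq:support},
\[
\bigl|h_{\Gamma[(K_l)]}(u)-h_{\Gamma[(L_l)]}(u)\bigr|\le\|u\|\max_l|z(K_l)-z(L_l)|.
\]
Lemma~\ref{lem:compare} therefore gives, for each $\eta>0$, a constant $C_\eta$ such that
\begin{equation}
\label{eq:factor}
\bigl|V(\Gamma[(K_l)])-V(\Gamma[(L_l)])\bigr|\le\eta+C_\eta\max_l|z(K_l)-z(L_l)|.
\end{equation}
Thus $V(\Gamma[(K_l)])$ is a well-defined, uniformly continuous function of the vectors $z(K_l)$. The encoder $K\mapsto(z(K),V(K))$, with $Y$ equal to its range, is an exact realization of dimension $n+1$.

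If $Z_0\subseteq Z_+$, then $|h_K(u)-h_L(u)|\le\|u\|\,|z(K)-z(L)|$ for every $u\in G$. By Lemma~\ref{lem:compare}, $V(K)$ is itself a uniformly continuous function of $z(K)$. The last coordinate can then be omitted.
\end{proof}

\begin{remark}[Product topology and finite models]
\label{rem:finite}
Let $E$ be product-continuous. The weights $v_j$ are then summable, so the constructed encoder is continuous for the Hausdorff distance of a product metric. The dimension is therefore the same in both topologies considered in \cite{xu}.

For such $E$, the lower bounds also hold for schemes defined only on the menus of finite MDPs. A polytope with eventually constant vertices is such a menu, generated by an initial choice among deterministic paths. In Lemma~\ref{lem:test}, replace all sufficiently late coordinates of the streams in the leaves by $\frac12$. This changes the optimal values uniformly little and preserves the strict gap.

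In Lemma~\ref{lem:cyl}, take $F$ inside the space $c_{00}$ of finitely supported streams. Then \eqref{eq:flat} holds for eventually constant $y$, and hence for all admissible $y$ by continuity. So $N\cap c_{00}$ has a finite-dimensional complement $F_0$ in $c_{00}$. Write the truncations of $x\in\ell^\infty$ as $d_T+f_T$, with $d_T\in N$ and $f_T\in F_0$. The $f_T$ are bounded, since otherwise normalization would produce a unit vector in $F_0\cap N$. A limit point $f$ satisfies $x-f\in N$. Thus $N$ has finite codimension.
\end{remark}

\subsection{Weighted criteria: rays replace rank}

\begin{corollary}[Weighted criteria]
\label{cor:weighted}
For $w\in\ell^1$, the dimension $\kopt(E_w)$ is the number of distinct rays among the nonzero shifts $S^iw$, $i\ge0$.
\end{corollary}

\begin{proof}
The criterion is cylindrical, and \eqref{eq:marginal} holds only for $u=w$.
\end{proof}

The shifts of $(-\gamma)^t$ occupy two opposite rays. The weights $\gamma^t(2+\cos(2\pi t/q))$, with $q\ge3$, have Hankel rank three and occupy $q$ rays. For $\gamma_1^t+\gamma_2^t$, the $i$th shift has coefficient ratio $(\gamma_1/\gamma_2)^i$, so all the rays are distinct. Hence no function of the Hankel rank bounds the optimization dimension, even among positive weights for which that dimension is finite.

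For a nonlinear example, take $E=\max_{j\le d}U_{\gamma_j}$. A marginal weight at $y$ must equal every $U_{\gamma_j}$ that attains the maximum at $y$. By linear independence, each $U_{\gamma_j}$ is the unique maximizer at some interior stream. Thus $Z_0=Z_+$ has $d$ elements and $\kopt(E)=d$.

\subsection{Interpretation}

Suppose that a menu is reached at time $i$ with small probability, while the rest of the model produces a stream near $y$. To first order, the controller maximizes $S^iu$ over that menu, where $u$ is marginal at $y$. A clock-free state must support every such optimization. On a single stream, linear relations between the weights make some of the answers redundant. Lemma~\ref{lem:test} shows that on menus only positive proportionality does so.

\section{Criteria of finite optimization dimension}
\label{sec:structure}

\subsection{Cyclic weights}

Call a weight \emph{cyclic} if its shifts generate finitely many rays. By Theorem~\ref{thm:exact}, all marginal weights of a criterion with $\kopt(E)<\infty$ are cyclic.

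\begin{proposition}[Discounting or averaging]
\label{prop:cyclic}
A weight $u$ is cyclic if and only if, for some $T\ge0$ and $q\ge1$, the weight $v=S^Tu$ has one of the following forms:
\begin{enumerate}
\item[(i)] $v\in\ell^1$ and $v_{t+q}=\lambda v_t$ for all $t$, where $0\le\lambda<1$;
\item[(ii)] $v(S^qx)=v(x)$ for all $x\in\ell^\infty$.
\end{enumerate}
A nonnegative weight of type \textup{(ii)} is a nonnegative combination of Banach limits of the $q$ subsequences $(x_{qn+j})_n$, $0\le j<q$.
\end{proposition}

\begin{proof}
Cyclicity means that some shift vanishes or two shifts lie on the same ray. Equivalently, $S^qv=\lambda v$ for some $v=S^Tu$, $q\ge1$, and $\lambda\ge0$. Since shifting does not increase norms, we may take $\lambda\le1$. This relation gives
\[
v(x)=\sum_{t<q}v(J^te)\,x_t+\lambda\,v(S^qx).
\]
If $\lambda<1$, iteration yields (i). If $\lambda=1$, the sequence $v(J^te)$ is periodic and summable, hence zero, and (ii) follows. Conversely, both forms imply $S^qv=\lambda v$, with $\lambda=1$ in case (ii). For the last assertion, restrict $v$ to streams supported on one residue class. The restriction is a nonnegative shift-invariant functional, and so a nonnegative multiple of a Banach limit.
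\end{proof}

\subsection{The monotone classification}

\begin{theorem}[Monotone criteria of finite dimension]
\label{thm:monotone}
Let $E$ be stagewise monotone and uniformly continuous in the sup norm. Then $\kopt(E)<\infty$ if and only if
\begin{equation}
\label{eq:max}
E(c\oplus x)=\max_{1\le j\le n}\phi_j\bigl(c,v_j(x)\bigr)\qquad(c\in[0,1],\ x\in X),
\end{equation}
where the $v_j$ are nonnegative cyclic weights with $v_j(\mathbf 1)=1$, and the $\phi_j:[0,1]^2\to\R$ are continuous and nondecreasing. If $E$ is product-continuous, the $v_j$ can be chosen in $\ell^1$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:max}. Store $V(K)$ and the values of $h_K$ on the finitely many rays generated by the $v_j$ and their shifts. The support values are updated by \eqref{eq:support}. The optimal value is updated by the continuous rule
\[
V(\Gamma[(K_l)])=\max_j\max_\mu\ \phi_j\Bigl(\sum_a\mu_ac_a,\ \sum_{a,l}\mu_ap_{al}\,h_{K_l}(v_j)\Bigr),
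\]
where $\mu$ ranges over the distributions on actions.

Conversely, assume $\kopt(E)<\infty$. Taking $x=y+td$ with $d\ge0$ and $t\downarrow0$ in \eqref{eq:marginal} shows that marginal weights are nonnegative. Let $v_1,\ldots,v_n$ represent $Z_+$, normalized by $v_j(\mathbf 1)=1$. If $Z_+$ is empty, take $n=1$ and $v_1=U_{1/2}$. These weights are cyclic, and they are summable in the product-continuous case by Lemma~\ref{lem:cyl}. Write $E_c(x)=E(c\oplus x)$. Applying Lemma~\ref{lem:compare} to $\{c\oplus x\}$ and $c\oplus L$ gives
\begin{equation}
\label{eq:hull}
v_j(x)\le h_L(v_j)\ \text{ for all }j
\quad\Longrightarrow\quad
E_c(x)\le\sup_LE_c.
\end{equation}

We first show that $E_c$ is quasiconvex. Otherwise there are $x,x'\in X$ and a level $\lambda$ with
\[
\max\{E_c(x),E_c(x')\}<\lambda<\max_{[x,x']}E_c.
\]
After multiplying $x'$ by a suitable number slightly below one, we may also assume that, for each $j$, the numbers $v_j(x)$ and $v_j(x')$ are different or both zero. Let $s\in[0,1]$ be the least number for which the segment $[sx,sx']$ contains a point $y$ with $E_c(y)\ge\lambda$. By monotonicity, $s>0$ and $y$ is not an endpoint. For each $j$, therefore, either $v_j$ vanishes on the segment or
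\[
v_j(y)<s\max\{v_j(x),v_j(x')\}.
\]
So \eqref{eq:hull} applies to $y$ and $L=[s'x,s'x']$ for some $s'<s$. It gives $E_c(y)<\lambda$, a contradiction.

For $0\le s<1$, define
\[
\phi_j(c,s)=\inf\{E_c(x):x\in X,\ v_j(x)\ge s\}.
\]
This function is nondecreasing in both arguments. It is continuous in $c$, uniformly in $s$. If $v_j(x)\ge s$ and $s<s'<1$, then $v_j((1-\theta)x+\theta\mathbf 1)\ge s'$ for $\theta=(s'-s)/(1-s)$. Uniform continuity of $E$ thus gives continuity in $s$ on $[0,1)$. Defining $\phi_j(c,1)$ as the left limit makes $\phi_j$ continuous on the square.

Let $x\in X$ with $\|x\|<1$. By definition, $E_c(x)\ge\max_j\phi_j(c,v_j(x))$. If $\lambda$ exceeds this maximum, choose $x^j\in X$ with $v_j(x^j)\ge v_j(x)$ and $E_c(x^j)<\lambda$. Apply \eqref{eq:hull} to $L=\conv\{x^1,\ldots,x^n\}$. Quasiconvexity gives $E_c(x)<\lambda$. This proves \eqref{eq:max} when $\|x\|<1$, and continuity extends it to $X$.
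\end{proof}

In particular, a monotone criterion has infinite dimension as soon as it strictly prefers some mixture of two streams with the same first reward to both of them.

\subsection{Value iteration and optimal policies}

Xu emphasizes that the evaluation gates do not settle optimal-control questions. For product-continuous criteria, the optimization gate settles several of them.

\begin{corollary}[Optimal control on a finite clock]
\label{cor:control}
Let $E$ be product-continuous with $\kopt(E)<\infty$, and suppose that it is not a function of $x_0$ alone. Let $n=|Z_+|$, and let $v_j,\beta_j,\sigma$ be as in \eqref{eq:clock}. In every finite MDP with rewards in $[0,1]$, the system
\begin{equation}
\label{eq:bellman}
H_j(s)=\max_a\Bigl\{r(s,a)\,v_j(e)+\beta_j\sum_{s'}P(s'\mid s,a)\,H_{\sigma(j)}(s')\Bigr\}
\end{equation}
has the unique solution $H_j(s)=h_{K(s)}(v_j)$, and value iteration converges to it geometrically.

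From each initial state there is an $E$-optimal policy that randomizes only over the first action and over an index $j\in\{1,\ldots,n\}$ drawn at time one. Thereafter it takes a fixed maximizing action $a(s,j)$ in \eqref{eq:bellman} and replaces $j$ by $\sigma(j)$.
\end{corollary}

\begin{proof}
By \eqref{eq:factor}, $n\ge1$. The $t$th iterate of the operator in \eqref{eq:bellman} has sup-norm Lipschitz constant at most
\[
\max_j\beta_j\beta_{\sigma(j)}\cdots\beta_{\sigma^{t-1}(j)}=\max_j\|S^tv_j\|.
\]
This tends to zero because $v_j\in\ell^1$. Some iterate is therefore a contraction, and \eqref{eq:support} identifies the fixed point.

Let $\pi_j$ be the deterministic policy that starts with index $j$ and follows the stated rule. The numbers $v_j(g^{\pi_j}(s))$ and $H_j(s)$ both solve the linear system obtained by fixing the actions $a(s,j)$. They agree by the same contraction estimate. Hence the polytope
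\[
L(s)=\conv\{g^{\pi_j}(s):j\le n\}\subseteq K(s)
\]
satisfies $z(L(s))=z(K(s))$. By \eqref{eq:factor}, $V(K(s))=V(\Gamma_s[(L(s'))])$. The last menu is a polytope, so its value is attained. Each of its points is generated by a policy of the stated form.
\end{proof}

\begin{remark}[Product continuity is needed]
Choose a binary sequence $b$ with arbitrarily long runs of both symbols, and Banach limits with $L_0(b)=1$ and $L_1(b)=0$. The linear criterion $L_0((x_{2n})_n)+L_1((x_{2n+1})_n)$ has dimension at most two. In the even-or-odd MDP of \cite{flesch}, the controller repeatedly chooses between the reward blocks $(1,0)$ and $(0,1)$. Following $b$ earns $2$, whereas every eventually periodic stream of that model earns $1$. No policy on a finite clock is optimal.
\end{remark}

\section{Approximate optimality states}
\label{sec:approx}

In this section,
\begin{equation}
\label{eq:class}
E(x)=f(\Lambda x),\qquad \Lambda=(w^1,\ldots,w^d),\qquad |w^j_t|=O(\rho^t),\quad0<\rho<1,
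\end{equation}
where the weights $w^j\in\ell^1$ are linearly independent and $f$ is Lipschitz on the compact convex set $\Lambda X$. Every marginal weight vanishes on $\ker\Lambda$, so it is a linear combination of the $w^j$. By \eqref{eq:marginal}, its norm is at most the Lipschitz constant of $E$.

Let the coordinates of $M:\ell^\infty\to\R^r$ be a basis of $\operatorname{span}\{Sw^j\}$. Identify the weight $\xi\cdot M$ with $\xi\in\R^r$, and define
\[
D=\bigl\{Su/|Su|:u\in G,\ Su\ne0\bigr\}\subseteq\R^r.
\]
Constants below may depend on $E$, but not on $\eps$.

\begin{theorem}[Approximation exponent]
\label{thm:approx}
Let $E$ be as in \eqref{eq:class}, and let $\eps\downarrow0$.
\begin{enumerate}
\item[(a)] If $m\ge1$ and $D$ has positive $m$-dimensional Hausdorff outer measure, then $k_\eps(E)\ge c\,\eps^{-m/2}$ for some $c>0$.
\item[(b)] If $D$ is covered by finitely many $C^2$ images of $[0,1]^m$, then $k_\eps(E)=O(\eps^{-m/2})$ for $m\ge1$, and $k_\eps(E)=O(\log(1/\eps))$ for $m=0$.
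\end{enumerate}
\end{theorem}

\subsection{Continuous pruning}

The upper bound retains a small list of attainable points. The list must be nearly optimal in every direction of $D$ and must vary continuously with the menu.

\begin{lemma}[Continuous pruning]
\label{lem:prune}
Suppose that $D\subseteq\R^r$ is covered by finitely many $C^2$ images of $[0,1]^m$. There is a constant $C$ with the following property. For each $\eta\in(0,1]$ there are at most $C\eta^{-m/2}$ continuous maps $P\mapsto x_s(P)\in P$, defined on the nonempty compact convex subsets of the unit ball, such that
\[
\max_s\ \xi\cdot x_s(P)\ge h_P(\xi)-\eta\qquad(\xi\in D).
\]
\end{lemma}

\begin{proof}
It suffices to treat one $C^2$ map $g:[0,1]^m\to\R^r$. Choose $A$, depending only on $g$, so that
\[
\psi(x,t)=g(t)\cdot x-\tfrac\eta2|x|^2+\tfrac A2|t|^2
\]
is $1$-strongly convex in $t$ whenever $|x|\le1$. The gradients $\nabla_t\psi(x,t)$ lie in a ball of $\R^m$ that does not depend on $\eta$. Let $s$ range over a $\sqrt\eta$-net of this ball with $O(\eta^{-m/2})$ points.

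By the minimax theorem, the concave--convex function $\psi(x,t)-s\cdot t$ has a saddle point $(x_s,t_s)$ on $P\times[0,1]^m$. The point $x_s$ is the unique maximizer on $P$ of the continuous, strictly concave function $\min_t\{\psi(x,t)-s\cdot t\}$. It therefore depends continuously on $P$.

Fix $t$, and let $x$ maximize $\psi(\cdot,t)$ on $P$. Put $s^*=\nabla_t\psi(x,t)$ and choose a net point with $|s-s^*|^2\le\eta$. The saddle inequalities and strong convexity give
\begin{align*}
\psi(x_s,t)&\ge\psi(x,t_s)-s\cdot(t_s-t)\\
&\ge\psi(x,t)+(s^*-s)\cdot(t_s-t)+\tfrac12|t_s-t|^2\\
&\ge\psi(x,t)-\eta/2.
\end{align*}
Removing the penalty $\frac\eta2|x|^2$ costs at most another $\eta/2$. Hence $g(t)\cdot x_s\ge h_P(g(t))-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(a) For integers $T\ge2$, consider the marginal weights with $|Su|\ge1/T$ that satisfy \eqref{eq:marginal} with $A=T$ at some base stream in $[1/T,1-1/T]^{\Nzero}$. Let $D_T\subseteq D$ be the set of their directions. Since $D=\bigcup_TD_T$, some $D_T$ has positive outer measure, and hence positive $m$-dimensional Hausdorff content. A maximal $\delta$-separated subset of this $D_T$ has at least $c'\delta^{-m}$ points, for a fixed $c'>0$.

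Choose $R$ of norm at most $\frac12$ with $MR=\kappa\,\mathrm{Id}$ and $\kappa>0$. Apply Lemma~\ref{lem:test} to these points, with all $i_j=1$, $b=\kappa/T$, and $p=\min\{1/T,b/T\}$. Taking $\delta^2=9\eps/(p^2b)$ proves the claim.

(b) If $r=0$, then $E$ depends only on $x_0$ and $\kopt(E)\le1$. Otherwise put $M_i=MJ^i$. The compact convex set $Q_i=M_iX$ contains zero and lies in the ball of radius $C_0\rho^i$ about zero, for a constant $C_0$. Let $I$ be the least integer with $\rho^{I/2}\le\eps$, and put $\eta_i=\eps\rho^{-i/2}$ for $0\le i<I$.

After rescaling, Lemma~\ref{lem:prune} replaces each compact convex subset of $Q_i$ by $n_i\le C\eta_i^{-m/2}$ of its points. The support error on $D$ is at most $C_0\rho^i\eta_i$. A state consists of a list of $n_i$ points of $Q_i$ for each $i<I$, together with one scalar, which is the output. Write $P_i$ for the convex hull of the $i$th list, and set $P_I=\{0\}$. The dimension is
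\[
1+r\sum_{i<I}n_i\le1+rC\,\eps^{-m/2}\sum_{i<I}\rho^{im/4},
\]
which has the asserted order in both cases.

At a leaf $K$, prune the closure of each $M_iK$ and store $V(K)$. At a backup whose successors store the polytopes $P_i^l$, obtain the $i$th list by pruning
\[
\conv\bigcup_a\Bigl(c_aM_ie+\sum_lp_{al}P^l_{i+1}\Bigr)\subseteq Q_i.
\]
Store as output $V(\Gamma[(L_l)])$, where $L_l=\{x\in X:Mx\in P_0^l\}$. Since $E(c\oplus x)$ is a continuous function of $(c,Mx)$, this output is the maximum of a continuous function over a continuously varying polytope. All the maps of the scheme are thus continuous.

Put $\Delta_I=C_0\rho^I$ and $\Delta_i=\Delta_{i+1}+C_0\rho^i\eta_i$. Induction over the tree, using \eqref{eq:support}, shows that a node with true menu $K$ satisfies
\[
|h_{P_i}(\xi)-h_{M_iK}(\xi)|\le\Delta_i\qquad(\xi\in D,\ 0\le i\le I).
\]
Here $\Delta_0\le C_0\bigl(\eps^2+\eps/(1-\sqrt\rho)\bigr)$, regardless of the depth. At a root with true successor menus $K_l$, every $u\in G$ therefore satisfies
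\[
\bigl|h_{\Gamma[(K_l)]}(u)-h_{\Gamma[(L_l)]}(u)\bigr|\le|Su|\,\Delta_0.
\]
Because $G$ is bounded, Lemma~\ref{lem:compare} bounds the output error by a constant times $\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Analytic criteria and examples}

Suppose now that $f$ is real analytic near $\Lambda X$. Put
\[
\Psi(q)=\sum_j\partial_jf(q)\,Sw^j\in\R^r.
\]
Let $m$ be the largest rank of the derivative of $\Psi/|\Psi|$ on the open set $\{q\in\Lambda X^\circ:\Psi(q)\ne0\}$. Set $m=0$ if that set is empty.

\begin{corollary}[Analytic criteria]
\label{cor:analytic}
Let $E$ be as in \eqref{eq:class}, with $f$ real analytic on a neighborhood of $\Lambda X$. Then $k_\eps(E)\asymp\eps^{-m/2}$ if $m\ge1$, and $k_\eps(E)=O(\log(1/\eps))$ if $m=0$.
\end{corollary}

\begin{proof}
By Taylor's theorem, the marginal weights are exactly the gradients at interior streams. Thus $D$ is the image of $\Psi/|\Psi|$ on the open set above. If $D$ is empty, Theorem~\ref{thm:approx}(b) applies at once, so assume that it is not. When $m\ge1$, the set $D$ contains an $m$-dimensional submanifold, and part (a) applies.

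Take the neighborhood $O$ of analyticity to be open and convex, and choose a polytope $P$ with $\Lambda X\subseteq P\subseteq O$. The matrix
\[
|\Psi|^2\Psi'-\Psi\Psi^\top\Psi'
\]
is analytic on $O$. Where $\Psi\ne0$, it equals $|\Psi|^3$ times the derivative of $\Psi/|\Psi|$. Its minors of order $m+1$ vanish on a nonempty open set, and hence throughout $O$.

The set
\[
D'=\{\nu:|\nu|=1,\ \Psi(q)=\lambda\nu\text{ for some }q\in P,\ \lambda>0\}
\]
contains $D$. It is the projection of a bounded semianalytic set, so it is subanalytic. By the rank bound and Sard's theorem, each linear image of $D'$ in $\R^{m+1}$ is null. Therefore $D'$ and its closure have dimension at most $m$.

The uniformization theorem \cite[Theorem~0.1]{bm} states that a closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map. For the compact set $\overline{D'}$, that manifold is compact, so it is covered by finitely many closed coordinate cubes. Part (b) now applies.
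\end{proof}

We give three examples, each with $d\ge2$ distinct discount factors.

For the max--min objective $E=\min_jU_{\gamma_j}$, every convex combination of the $U_{\gamma_j}$ is marginal at $\bar x$. Since $SU_{\gamma_j}=\gamma_jU_{\gamma_j}$, the set $D$ contains an open part of the unit sphere of $\R^d$. Both parts of Theorem~\ref{thm:approx} apply with $m=d-1$.

For the product $E=\prod_jU_{\gamma_j}$, the vector $\Psi(q)$ is proportional to $(\gamma_j/q_j)_j$. Again $m=d-1$.

The exponent need not grow with the number of objectives. For small $\kappa>0$, let $E(x)$ be the unique solution $\theta\in(-1,1)$ of
\[
\theta=\kappa\sum_{j=1}^d\theta^{j-1}U_{\gamma_j}(x).
\]
The implicit function theorem makes $f$ analytic, with gradient proportional to $(1,\theta,\ldots,\theta^{d-1})$. These vectors span $\R^d$, so $E$ is not a function of fewer than $d$ linear statistics. Nevertheless $m=1$, and $k_\eps(E)\asymp\eps^{-1/2}$ for every $d\ge2$.

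\section{Related work and discussion}
\label{sec:discussion}

\subsection{Relation to recursive evaluation and set-valued control}

The closest result is the Hankel-rank theorem of Xu~\cite{xu}. From that paper we take the stream model, the requirement of a continuous state without a clock, and the idea of bounding its dimension topologically. That theorem concerns the evaluation of linear criteria. Theorem~\ref{thm:exact} treats full optimality backups and nonlinear criteria, and Corollary~\ref{cor:weighted} shows that the invariant changes even in the linear case.

For return distributions, Rowland et al.~\cite{rowland} study finite families of statistics closed under policy evaluation. Marthe, Garivier, and Vernade~\cite{marthe} distinguish evaluation from planning. Under Wasserstein continuity, they show that a recursion retaining one greedily chosen continuation law works only for criteria equivalent to the mean or an exponential utility. Our schemes may retain any continuous finite-dimensional summary of all feasible continuations. Rosas, Hyland, and Polani~\cite{rosas} give general conditions under which a Bellman recursion exists. We are not aware of an earlier formula for the least dimension of an optimality recursion for nonlinear stream criteria.

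Feinberg and Shwartz~\cite{fs} show that sums of discounted criteria have eventually stationary optimal policies in finite MDPs. This is consistent with infinite optimization dimension, because the time at which stationarity begins depends on the model. Recursions on sets of attainable values appear in White~\cite{white}, in the convex-hull value iteration of Barrett and Narayanan~\cite{barrett}, and in the recent fixed-point treatment of Feinstein et al.~\cite{feinstein}. Equation~\eqref{eq:support} is the standard support-function form of such a recursion.

\subsection{Origins of the techniques}

Marginal weights are analogous to Machina's local utilities \cite{machina}. Describing a preference over menus by the directions in which support functions matter is the subjective-state-space idea of Dekel, Lipman, and Rustichini~\cite{dlr}. Lemma~\ref{lem:compare} is a mean value inequality for two sets, in the spirit of Clarke and Ledyaev~\cite{cl}, proved by the usual quadratic penalization.

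The use of Borsuk--Ulam against continuous encoders follows DeVore, Howard, and Micchelli~\cite{dhm}. The rate $\eps^{-(d-1)/2}$ for approximating an entire convex body in $\R^d$ is due to Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}. Lemmas~\ref{lem:test} and~\ref{lem:prune} adapt the spherical-cap and net constructions from that subject. The additional content of Theorem~\ref{thm:approx} is that the marginal directions of the criterion set the exponent, and that the rate is attained by a continuous recursion with error independent of depth.

\subsection{Scope and limitations}

The criteria act on expected rewards, and menus are convex because policies may randomize. Restricting to deterministic policies gives a different problem, which we have not treated. Uniform continuity on $X$ excludes the partial Abel and Ramanujan evaluations discussed in \cite{xu}. Section~\ref{sec:approx} assumes finitely many exponentially decaying weights, and for $m=0$ it gives only an upper bound. None of the lower bounds applies to discontinuous encoders or to methods that work with the whole model at once, such as linear programming over occupation measures.

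\section{Conclusion}

For uniformly continuous stream criteria, the information needed by a Bellman optimality recursion is determined by the shifted marginal weights, once the criterion depends on finitely many linear statistics. Their rays give the exact state dimension:
\[
\boxed{\ \kopt(E)=|Z_+|+\mathbf 1\{Z_0\not\subseteq Z_+\}.\ }
\]
When this number is finite, a monotone criterion is a finite maximum of transforms of eventually periodic discounted or average criteria, with free dependence on the first reward. When the rays form a continuum, their dimension gives the sharp approximation exponent for the analytic criteria of Section~\ref{sec:approx}.

\end{document}
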